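# Counting the Outputs of Multilayer Spectral Graph Clustering via Convex Layer Aggregation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex layer aggregation reduces a multilayer graph to a single graph, and the clusters found by spectral clustering then depend on the layer weights. This paper determines how many different clusterings the weights can produce. For $n$ nodes, two clusters and any fixed number $L\ge2$ of layers, the worst-case number is $\Theta(n^{2L})$. In particular, shifting the weight from one layer to another can pass through $\Theta(n^4)$ different bisections. If only weights with a constant relative eigengap are allowed, the exponent drops from $2L$ to $L$. For $K$ clusters, we determine the exponent up to an additive term that depends only on $K$, and we show that the worst-case number of sign patterns of the eigenvector matrix is $\Theta(n^{2L+\min\{K,L\}-3})$.

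## 1. Introduction

A multilayer graph records several kinds of relations on one set of $n$ nodes, with one graph for each relation. A standard way to cluster its nodes is to take a convex combination of the $L$ layers and apply spectral graph clustering (SGC). Chen and Hero [1] analyzed this method under a signal plus noise model with arbitrary within-cluster edges. In their two-layer experiments, the output changes abruptly at a critical layer weight. Later algorithms search for good weights [2, 3].

This paper asks how many outcomes such a search has to choose from: *how many different clusterings can be obtained from one multilayer graph by changing only the layer weights?* There are $L-1$ free weights, and a linear classifier with $L-1$ free parameters splits $n$ points in $O(n^{L-1})$ ways. We show that multilayer SGC is much richer, since each layer contributes a factor $n^2$. Specifically, we prove matching bounds of order $n^{2L}$ for two clusters, and we find the exact order of the number of eigenvector sign patterns for any number of clusters. We also show that a constant relative eigengap halves the exponent.

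## 2. Related Work

The closest results concern parametric cuts. Aissi et al. [4] showed that polynomially many cuts can be a global minimum cut of a convex combination of a fixed number $L$ of layers, and Karger [5] improved the bound to $O(n^{L+1})$. Our lower bound shows that spectral bisection has more outcomes for every $L\ge2$. Gan et al. [6] count optimal graph clusterings as a resolution parameter varies. Balcan, Dick and Lang [7] bound the outputs of linkage clustering under convex combinations of metrics, using $O(n^4)$ hyperplanes in the weight simplex. General semialgebraic frameworks for parameter tuning [8, 9] bound pseudo-dimension up to constant factors, which does not identify the exponent of a count. To our knowledge, neither a sharp upper bound nor a nontrivial lower bound was known for SGC.

Our upper bounds combine a theorem of Basu, Pollack and Roy [10] with the Voronoi description of K-means used by Inaba, Katoh and Imai [11]. The lower bounds are the main contribution. They borrow three ideas: evaluating a polynomial of degree $m^2$ in $O(m)$ nonscalar steps [12], encoding a computation in a matrix of affine forms [13], and perturbation gadgets [14].

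## 3. Multilayer Graph Model

A multilayer graph consists of $L$ undirected graphs on the nodes $\{1,\dots,n\}$. Layer $\ell$ has a symmetric nonnegative weight matrix $\mathbf W^{(\ell)}$ and Laplacian $\mathbf L^{(\ell)}=\operatorname{diag}(\mathbf W^{(\ell)}\mathbf 1)-\mathbf W^{(\ell)}$. The entries of $\mathbf W^{(\ell)}\mathbf 1$ are the node strengths. Like the within-cluster graphs in [1], the layers are arbitrary.

## 4. Counting Clusterings under Convex Layer Aggregation

### 4.1 Notations and problem formulation

For $\mathbf w\ge0$ with $\sum_\ell w_\ell=1$, let $\mathbf L^{\mathbf w}=\sum_\ell w_\ell\mathbf L^{(\ell)}$, with eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. Throughout, $L\ge2$ and $n>K\ge2$.

Call $\mathbf w$ *admissible* if $\lambda_2>0$ and $\lambda_K<\lambda_{K+1}$. In that case let $\mathbf Y\in\mathbb R^{n\times(K-1)}$ hold orthonormal eigenvectors for $\lambda_2,\dots,\lambda_K$. For $K=2$ this is the Fiedler vector. An *output* at $\mathbf w$ is a partition into $K$ nonempty sets that minimizes the K-means cost of the rows of $\mathbf Y$. This cost depends only on the column space of $\mathbf Y$.

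Let $\mathcal N_K(n,L)$ be the largest number of different outputs, over all admissible weights, that one multilayer graph can have.

### 4.2 Clusterings under unrestricted layer weights

**Theorem 1 (number of clusterings).** *There are absolute constants $c,C>0$, and constants $C_K$ depending only on $K$, such that:*

*(a) $(cn/L^3)^{2L}\le \mathcal N_2(n,L)\le (Cn)^{2L}$.*

*(b) $\big(c(n-K+2)/L^3\big)^{2L}\le \mathcal N_K(n,L)\le (C_Kn)^{2L+K^2-4}$.*

*(c) The lower bounds hold under every rule for breaking K-means ties, and with complete layers whose edge weights are arbitrarily close to $1$. For even $n$, the lower bound in (a) also holds with layers in which all node strengths are equal.*

Theorem 1 (a) gives $\mathcal N_2(n,L)=\Theta(n^{2L})$ for fixed $L$. It also gives $\log\mathcal N_2(n,L)=(2+o(1))L\log n$ whenever $L=n^{o(1)}$. In the construction, each free weight contributes a factor $n^2$. One more factor $n$ comes from the eigenvalue, which is an algebraic function of high degree in the weights. The last comes from the position of the K-means threshold. The upper bound applies to every rule that thresholds the Fiedler vector, including the best sweep cut.

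Theorem 1 (b) shows that the exponent is $2L+O(K^2)$ for every $K$.

Theorem 1 (c) shows that neither ties nor very different layers are needed. When all strengths are equal, the normalized Laplacian and the weight matrix have the same eigenvectors as $\mathbf L^{\mathbf w}$, so the lower bound also holds for these versions of SGC.

### 4.3 Sign patterns of the eigenvector matrix

Cluster separability is described in [1] through the signs of $\mathbf Y$. Consider weights for which $\lambda_1<\dots<\lambda_{K+1}$ and $\mathbf Y$ has no zero entry, and normalize the first row of $\mathbf Y$ to be positive. Let $\mathcal S_K(n,L)$ be the largest number of matrices $\operatorname{sign}(\mathbf Y)$ that one multilayer graph can produce.

**Theorem 2 (number of sign patterns).** *For fixed $K$ and $L$,*
$$\mathcal S_K(n,L)=\Theta\big(n^{2L+\min\{K,L\}-3}\big).$$

Splitting the Fiedler vector at zero therefore gives $\Theta(n^{2L-1})$ bisections, a factor $n$ fewer than K-means. Each further eigenvector raises the exponent by one until $K=L$, and has no effect on it afterwards.

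### 4.4 Clusterings under an eigengap

Define $\mathcal N_2^\gamma(n,L)$ like $\mathcal N_2(n,L)$, but using only weights with
$$\lambda_3-\lambda_2\ge\gamma\max_\ell\|\mathbf L^{(\ell)}\|.$$

**Theorem 3 (constant relative eigengap).** *Fix $L$.*

*(a) For every fixed $\gamma>0$, $\mathcal N_2^\gamma(n,L)=O(n^L\log^{L-1}n)$.*

*(b) For every sufficiently small fixed $\gamma>0$, $\mathcal N_2^\gamma(n,L)=\Omega(n^L)$.*

Theorem 3 shows that small eigengaps are necessary for the lower bound in Theorem 1 (a). Discarding the weights with a small eigengap reduces the worst-case count to its square root, up to logarithms.

The three theorems are proved in the supplementary material below.

## 5. Conclusion

We have shown that convex aggregation of $L$ layers produces $\Theta(n^{2L})$ spectral bisections in the worst case, and that a constant relative eigengap halves the exponent. We have also found the order of the number of sign patterns for all $K$ and $L$. The exact exponent for K-means with $K\ge3$ remains open. So does the case of unweighted layers, since our constructions use finely tuned edge weights.

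## Supplementary Material

Throughout, $d=L-1$.

### A. Optimal bisections of a vector

Let $\phi(k)=\sqrt{k(n-k)}$, so that $\phi''\le-2/n$. For $z\perp\mathbf 1$ write $z(S)=\sum_{i\in S}z_i$. The 2-means cost of the bisection $\{S,S^c\}$, whose sides need not have equal size, is
$$\|z\|^2-n\,z(S)^2/\phi(|S|)^2. \tag{1}$$

Suppose that $S$ maximizes $z(S)-\phi(|S|)$ over all subsets, and that $0<k=|S|<n$. Removing or adding one node shows that
$$z_i\ge\phi(k)-\phi(k-1)>\phi'(k)>\phi(k+1)-\phi(k)\ge z_j\qquad(i\in S,\ j\notin S). \tag{2}$$
If the maximum is $0$, we call such a set $S$ *tight*. If a tight set exists, then by (1) the optimal bisections are exactly those with a tight side, and their cost is $\|z\|^2-n$.

### B. Proofs of the upper bounds

We use the following consequence of [10, Theorem 1.1]. Let $V\subseteq\mathbb R^k$ be a real algebraic set of dimension at most $d$, defined by polynomials of degree at most $D$. Partition $V$ according to the signs of $s$ polynomials of degree at most $D$. Then the total number of connected components of the parts is at most
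$$\sum_{j\le d}\binom sj4^jD(2D-1)^{k-1}\le(4s+1)^d(2D)^k. \tag{3}$$

**Lemma 1.** *Let $V$ be as above and $s\ge q\ge1$. Let $f_1(x,\theta),\dots,f_s(x,\theta)$ be affine in $\theta\in\mathbb R^q$, with coefficients that are polynomials of degree at most $D$ in $x$. On $V\times\mathbb R^q$ they realize at most $(2s)^q(4s+1)^d(2(q+1)D)^k$ sign vectors without zeros.*

*Proof.* Choose one witness $(x,\theta)$ for each sign vector. Add small generic constants to the $q+1$ coefficients of each $f_i$. The signs at the witnesses are unchanged, and for each witness $x$ the hyperplanes $f_i(x,\cdot)=0$ are now in general position.

The cell containing $\theta$ has a vertex $\theta^*$, which lies on exactly $q$ hyperplanes, indexed by a set $B$. For $i\notin B$, the sign of $f_i(x,\theta)$ is that of $f_i(x,\theta^*)$. By Cramer's rule, this value is a minor of order $q+1$ divided by a minor of order $q$ that depends only on $B$. So the sign vector is determined by $B$, the signs on $B$, and the signs at $x$ of at most $s$ polynomials of degree at most $(q+1)D$. Apply (3). ∎

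**Upper bounds in Theorem 1.** In an output, every row $\xi$ of $\mathbf Y$ is strictly closer to its own centroid $\mu_k$ than to any other centroid $\mu_l$. Suppose instead that $\|\xi-\mu_l\|\le\|\xi-\mu_k\|$, and let $n_k,n_l$ be the cluster sizes.

- If $\xi\ne\mu_k$, then $n_k\ge2$, and moving the node changes the cost by $\frac{n_l}{n_l+1}\|\xi-\mu_l\|^2-\frac{n_k}{n_k-1}\|\xi-\mu_k\|^2<0$.
- If $\xi=\mu_k$, then $\mu_k=\mu_l$, and merging the two clusters costs nothing. Since $[\mathbf 1,\mathbf Y]$ has rank $K$, there are at least $K$ distinct rows. So some cluster can then be split to lower the cost.

Both cases contradict optimality. Hence the vectors $a_k=2\mathbf Y\mu_k-\|\mu_k\|^2\mathbf 1$ satisfy $a_k(i)>a_l(i)$ for every node $i$ of cluster $k$ and every $l\neq k$. The existence of such vectors in $\mathbb R\mathbf 1+\operatorname{range}\mathbf Y$ survives small perturbations of $\operatorname{range}\mathbf Y$.

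Choose one witness $\mathbf w$ for each output. Put $A(\mathbf w)=\mathbf L^{\mathbf w}+E$, where $E$ is a small generic symmetric matrix, so that $A$ has simple spectrum at each witness. By admissibility, the invariant subspace for $\lambda_2,\dots,\lambda_K$ moves only slightly. Let
$$V=\{(w_1,\dots,w_d,\lambda_2,\dots,\lambda_K):\det(A(\mathbf w)-\lambda_jI)=0\text{ for }2\le j\le K\}\subseteq\mathbb R^{L+K-2}.$$
The projection of $V$ to the weights has finite fibers, so $\dim V\le d$. For a generic vector $g$, the vectors $y_j=\operatorname{adj}(A(\mathbf w)-\lambda_jI)g$ are nonzero eigenvectors at every witness. Their entries are polynomials of degree less than $n$.

Subtract $a_K$ from every $a_k$, and expand $a_1,\dots,a_{K-1}$ in $\mathbf 1,y_2,\dots,y_K$. Perturb the $K(K-1)$ coefficients so that the first is nonzero and no difference $a_k(i)-a_l(i)$ vanishes. Then scale the first to $\pm1$. The signs of these $s=n\binom K2$ differences determine the output. Lemma 1 with $q=K^2-K-1$ and $D=n$ gives the bound $(C_Kn)^e$, where
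$$e=q+(L-1)+(L+K-2)=2L+K^2-4.\qquad∎$$

**Upper bound in Theorem 2.** Choose a witness for each pattern and define $A$, $V$ and $y_j$ as above. Applying (3) to the entries of $y_2,\dots,y_K$ gives $O(n^{2L+K-3})$ patterns.

For a second bound, let $R_i(\mathbf w)=\det[e_i,Ae_i,\dots,A^{n-1}e_i]$, which has degree at most $\binom n2$. Up to sign, $R_i$ is the Vandermonde determinant of the eigenvalues times the product of the $i$-th entries of the unit eigenvectors. For generic $E$, no $R_i$ vanishes at a witness. The pattern is constant on each component of $\{R_1\cdots R_n\ne0\}\subseteq\mathbb R^d$. By (3), there are $O(n^{3L-3})$ components. Take the smaller of the two bounds. ∎

**Proof of Theorem 3 (a).** Scale so that $\max_\ell\|\mathbf L^{(\ell)}\|=1$, and restrict all matrices to $\mathbf 1^\perp$. Cover the allowed weights by $O(1)$ $\ell_1$-balls of radius $\gamma/16$ with allowed centers.

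Fix a center $\mathbf w^0$ with unit Fiedler vector $y^0$. For $\mathbf w$ in its ball, put $E=\mathbf L^{\mathbf w}-\mathbf L^{\mathbf w^0}$ and $R=(\zeta I-\mathbf L^{\mathbf w^0})^{-1}$. The projector onto the Fiedler vector at $\mathbf w$ is
$$P=\sum_{k\ge0}\frac1{2\pi i}\oint R(ER)^k\,d\zeta,$$
where the contour is the circle of radius $\gamma/2$ about $\lambda_2(\mathbf L^{\mathbf w^0})$. Term $k$ is a polynomial of degree at most $k$ in $\mathbf w$, with norm at most $8^{-k}$. Thus $y=Py^0$ has norm at least $6/7$. It lies within $n^{-2}/2$ of a polynomial map $\tilde y(\mathbf w)$ of degree $D=O(\log n)$.

Let $r=\max_Sy(S)/\phi(|S|)$. Taking $S=\{i:y_i>0\}$ gives $r\ge\|y\|/n$. By (2) applied to $y/r$, the two sides of an optimal bisection are separated by at least $2r/n>n^{-2}$. So the bisection is given by the signs of $\tilde y_i(\mathbf w)-\theta$ for some $\theta$, with no zeros. Lemma 1 with $V=\mathbb R^d$ and $q=1$ gives $O(n^{d+1}D^d)$ bisections per ball. ∎

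### C. Prescribing an eigenvector

A *pencil* is a real symmetric matrix $M(t)$ whose entries are affine in $t\in\mathbb R^d$. A *ground state* is an eigenvector for its smallest eigenvalue, and we use the term only when that eigenvalue is simple.

**Lemma 2 (from pencils to graphs).** *Let $M$ be an $N\times N$ pencil, $T\subset\mathbb R^d$ a finite set, and $\Phi:\mathbb R^N\to\mathbf 1^\perp\subset\mathbb R^n$ a linear isometry. There are $L$ complete layers, with edge weights arbitrarily close to $1$, with the following property. For each $t\in T$ there is a $\mathbf w$ such that $\Phi$ maps the eigenvectors of $M(t)$, in increasing order, to eigenvectors of $\mathbf L^{\mathbf w}$ for $\lambda_2,\dots,\lambda_{N+1}$, preserving multiplicities.*

*Proof.* Let $\mu$ exceed all eigenvalues of $M(t)$ for $t\in T$, and put $H(t)=\Phi(M(t)-\mu I)\Phi^T$. Take a simplex containing $T$ with vertices $t^1,\dots,t^L$, and set
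$$\mathbf L^{(\ell)}=nI-\mathbf 1\mathbf 1^T+\beta H(t^\ell). \tag{4}$$
For small $\beta>0$, this is the Laplacian with edge weights $1-\beta H_{ij}(t^\ell)$. If $\mathbf w$ holds the barycentric coordinates of $t$, then $\mathbf L^{\mathbf w}$ acts on $\mathbf 1^\perp$ as $nI+\beta H(t)$. ∎

Fix an odd $m\ge5$, and for $\tau>0$ let
$$B(\tau)=\operatorname{diag}(1,\dots,m)-\tau\mathbf 1\mathbf 1^T.$$
Its smallest eigenvalue is the unique $\lambda<1$ with $\tau\sum_i(i-\lambda)^{-1}=1$. The map $\tau\mapsto\lambda$ is a diffeomorphism from $(0,\infty)$ to $(-\infty,1)$. The ground state $v(\tau)$ has entries $v_i=(1-\lambda)/(i-\lambda)$, and it tends to $e_1$ as $\tau\to0$.

**Lemma 3 (interpolation).** *Let $\mathcal F$ be the space of functions $\sum_{j=0}^{5m-1}\tau^j\langle c_j,v(\tau)\rangle$ with $c_j\in\mathbb R^m$. At any $m^2$ distinct positive points, the derivatives of orders $0,\dots,4$ of a function in $\mathcal F$ can be prescribed arbitrarily.*

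*Proof.* There are $5m^2$ unknowns and $5m^2$ linear conditions, so it suffices to show that zero data force every $c_j$ to vanish.

Put $\chi(\lambda)=\prod_i(i-\lambda)$. Then $\tau=-\chi/\chi'$ and $\langle c_j,v\rangle=(1-\lambda)p_j/\chi$, where $c_j\mapsto p_j$ is a bijection onto the polynomials of degree less than $m$. Up to a nonvanishing factor, our function is
$$\sum_j\chi^j(-\chi')^{5m-1-j}p_j,$$
a polynomial in $\lambda$ of degree less than $5m^2$. Zero data make it vanish identically. Suppose that $j$ is the least index with $p_j\ne0$. Then $\chi$ divides $(\chi')^{5m-1-j}p_j$. This is impossible, since $\chi$ has $m$ simple roots and $\deg p_j<m$. ∎

A *program* of length $N$ is a map $u:(0,\infty)^d\to\mathbb R^N$ whose first $m$ coordinates are $v(t_1)$, and whose later coordinates have the form
$$u_{k+1}=\langle b_k(t),(u_1,\dots,u_k)\rangle,\qquad b_k\text{ affine in }t.$$

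**Lemma 4 (from programs to pencils).** *Given a program $u$ of length $N$, a finite set $T\subset(0,\infty)^d$ and $\varepsilon>0$, there are an $N\times N$ pencil $M$ and a positive diagonal matrix $\Delta$ with the following property. For each $t\in T$, the two smallest eigenvalues of $M(t)$ are within $\varepsilon$ of those of $B(t_1)$, and $M(t)$ has a ground state $y(t)$ with*
$$\|y(t)-(v(t_1),0)\|<\varepsilon,\qquad\|\Delta y(t)-u(t)\|<\varepsilon.$$

*Proof.* Use induction on the length, starting from $M=B(t_1)$ and $\Delta=I$. Suppose that $M,\Delta,y$ work for the first $k$ coordinates with accuracy $\varepsilon'$. Put
$$M'(t)=\begin{pmatrix}M(t)&-\Delta b_k(t)\\-(\Delta b_k(t))^T&R\end{pmatrix},\qquad\Delta'=\Delta\oplus R.$$
Fix $t\in T$ and a number $\mu$ below the spectrum of $M(t)$, and let $R\to\infty$. By the Schur complement formula, $M'-\mu I$ is eventually positive definite, and its inverse tends to $(M-\mu I)^{-1}\oplus0$. So the two smallest eigenvalues of $M'$ tend to those of $M$, and $M'$ has a ground state $y'\to(y,0)$.

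The last row of the eigenvalue equation is $(R-\lambda')y'_{k+1}=\langle b_k,\Delta(y'_1,\dots,y'_k)\rangle$. Hence $Ry'_{k+1}\to\langle b_k,\Delta y\rangle$, which is within $\|b_k(t)\|\varepsilon'$ of $u_{k+1}$. Choose $\varepsilon'$ small and then $R$ large. ∎

Angles are taken modulo $2\pi$. Let $\Gamma$ be the group of the $m$ multiples of $2\pi/m$. Since $m$ is odd, $\pi\notin\Gamma$. For an angle $\sigma$ and $\kappa_1,\dots,\kappa_{2d}\in\Gamma$, write $\omega=(\sigma,\kappa_1,\dots,\kappa_{2d})$ and
$$h(\omega)=(1,\cos\sigma,\sin\sigma,\cos2\sigma,\sin2\sigma,\cos\kappa_1,\sin\kappa_1,\dots,\cos\kappa_{2d},\sin\kappa_{2d})\in\mathbb R^p,$$
where $p=4d+5$. The next lemma shows that $d$ variables can control these $2d+1$ angles independently.

**Lemma 5 (setting the angles).** *Let $\Sigma$ be a finite set of angles with $\pi\notin\Sigma$, and let $\varepsilon>0$. There is a program of length $N=6dpm$, with $p$ designated coordinates, such that the following holds. For each $\omega\in\Sigma\times\Gamma^{2d}$, at some point $t(\omega)\in(0,\varepsilon)^d$ the designated coordinates are within $\varepsilon$ of $\rho(\omega)h(\omega)$. Here $\rho(\omega)\ge1$ does not depend on $\varepsilon$.*

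*Proof.* Give each variable a *label* $a_j$ and an *offset* $s_j$:
$$a_1=(\kappa_1,\kappa_2),\quad s_1=\tan(\sigma/2);\qquad a_j=\kappa_{2j-1},\quad s_j=\tan(\kappa_{2j}/2)\quad(j\ge2).$$
Let $\rho=(1+s_1^2)^2\prod_{j\ge2}(1+s_j^2)$. Each coordinate of $\rho h$ is then a product $\prod_jP_{j,a_j}(s_j)$ of polynomials of degree at most $4$. Assign distinct points $\tau_a\in(0,\varepsilon)$ to the labels, and put $t_j(\omega)=\tau_{a_j}+\eta s_j$ for a small $\eta>0$.

Fix one coordinate and one $j$, and write $P_{j,a}(s)=\sum_{e=0}^4c_{a,e}s^e$. Choose functions $G_{j,e}$ such that, near every $\tau_a$,
$$G_{j,e}(\tau)=c_{a,e}(\tau-\tau_a)^e+O(|\tau-\tau_a|^5).$$
For $j=1$ there are $m^2$ labels, and Lemma 3 supplies $G_{1,e}\in\mathcal F$. For $j\ge2$ there are $m$ labels, and Hermite interpolation supplies a polynomial of degree less than $5m$. Then $G_j=\sum_e\eta^{-e}G_{j,e}$ satisfies $G_j(\tau_a+\eta s)=P_{j,a}(s)+O(\eta)$. So for small $\eta$, the product $\prod_jG_j(t_j)$ has the required values.

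Horner's rule computes $G_1$ in $5m$ steps of the form $x\leftarrow t_1x+\langle c,v\rangle$. For $j\ge2$, it multiplies an earlier coordinate $X$ by $G_j(t_j)$ in $5m$ steps of the form $x\leftarrow t_jx+cX$. All $p$ products thus fit in length $m+5dpm\le N$, and we pad with zeros. ∎

### D. Vectors with many optimal bisections

The next lemma makes an optimal bisection reveal every angle in $\omega$. Each angle is displayed on $m$ nodes, and yet $\Omega(m^2)$ values of $\sigma$ are distinguished.

**Lemma 6.** *Suppose that $n_0=(2d+1)m\le n/10$. There are an $n\times p$ matrix $Z$, with zero-sum columns and entries in $[-\frac54,\frac54]$, and a union $\Sigma\not\ni\pi$ of at least $m/40$ cosets of $\Gamma$, such that the vectors $z(\omega)=Zh(\omega)$, $\omega\in\Sigma\times\Gamma^{2d}$, satisfy the following.*

*(i) No two of them share an optimal bisection, and the optimal cost is at most $\frac9{25}\|z(\omega)\|^2$.*

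*(ii) At least $0.4n$ rows of $Z$ equal one vector $(\zeta,0,\dots,0)$ with $\zeta\ge1$. Call these nodes anchors. If $x\perp\mathbf 1$ is supported on the anchors and $\|x\|_\infty\le\frac14$, then $z(\omega)+x$ and $z(\omega)$ have the same optimal bisections.*

*Proof.* **Step 1: moving nodes.** Form groups $0,\dots,2d$, called *dials*, each with $m$ nodes indexed by $\alpha\in\Gamma$. On dial $r\ge1$, node $\alpha$ has value $\cos(\alpha-\kappa_r)$. On dial $0$, it has value $g(\alpha-\sigma)$, where
$$g(\psi)=\cos\psi+\delta\sin2\psi,\qquad\delta=1/(4m).$$
Each dial sums to zero. For now, $\sigma$ is an arbitrary angle.

An *arc* is a set $A$ of $a$ cyclically consecutive nodes of a dial, with $0<a<m$. Its center $\alpha_A$ is a multiple of $\pi/m$. On dial $0$, the sum over $A$ is
$$\frac{\sin(\pi a/m)}{\sin(\pi/m)}\,(\cos\psi+\delta_a\sin2\psi),\qquad\psi=\alpha_A-\sigma,\qquad\delta_a=\delta\,\frac{\cos(\pi a/m)}{\cos(\pi/m)}.$$
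The numbers $\delta_a$ are distinct and nonzero, with $|\delta_a|\le\delta$.

The critical points in $\psi$ satisfy $\sin\psi=2\delta_a(1-2\sin^2\psi)$, which has exactly one solution for $\sin\psi$ in $[-1,1]$. So there are just two critical points, and the same holds for $g$. The maximizer $\psi_a$ satisfies $0<|\psi_a|\le\pi\delta=\pi/(4m)$, and it determines $\delta_a$.

The sum over $A$ is therefore maximized only at $\sigma_A=\alpha_A-\psi_a$. The angle $\sigma_A$ is not a multiple of $\pi/m$. It determines both $\alpha_A$ and $\psi_a$, so different arcs give different angles.

**Step 2: fixed nodes.** For $0\le b\le n_0$, let $Q(b)$ be the largest sum of $b$ dial entries, over all choices of the entries and of $\omega$. Then
$$0\le Q(b)\le\tfrac54\min\{b,n_0-b\}\le n/16.$$
Put $n_1=n-n_0$ and
$$f(i)=\min_{0\le b\le n_0}\,[\phi(i+b)-Q(b)],\qquad0\le i\le n_1.$$
This function is strictly concave and at most $n/2$. Since $\phi(b)=\phi(n-b)\ge3b$ for $b\le n/10$, we have $f(0)=f(n_1)=0$. These two minima are attained only at $b=0$ and $b=n_0$, respectively.

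Let $I$ be the set of integers in $[0.4n,0.5n]$. Let $\tilde f$ agree with $f$ on $I\cup\{0,n_1\}$ and be linear in between. It is concave, and it is strictly below $f$ at all other integers. Give the $i$-th of the $n_1$ remaining nodes the fixed value $\tilde f(i)-\tilde f(i-1)$. These values are nonincreasing and sum to zero. They lie in $[-\frac54,\frac54]$, because both outer linear pieces have length at least $0.4n$. This defines $Z$.

The first $i_1=\min I$ fixed nodes are the anchors. Since $n\ge150$, their common value is
$$\zeta=\frac{f(i_1)}{i_1}\ge\frac{\phi(0.4n)-n/16}{0.4n+1}>1.$$

**Step 3: a tight set determines $\omega$.** If $S$ has $i$ fixed nodes and $b$ dial nodes, then
$$z(S)\le\tilde f(i)+Q(b)\le\phi(|S|).$$
If $S$ is tight, both inequalities are equalities, so $i\in I$. Thus $k=|S|$ lies in $[0.4n,0.6n]$ and $|\phi'(k)|<\frac14$. By (2), $S$ consists of the nodes with value above $\phi'(k)$. It therefore contains the anchors and meets every dial in an arc.

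On dial $r\ge1$, this arc is centered at $\kappa_r$. Let $A$ be the arc on dial $0$. The dial entries of $S$ attain $Q(b)$, so changing $\sigma$ cannot increase the sum over $A$. Hence $\sigma=\sigma_A$, and $S$ determines $\omega$. So does the unordered pair $\{S,S^c\}$, since $S$ is the side with the anchors.

**Step 4: many $\omega$ have a tight set.** Let $\mathcal A$ be the set of sizes $|A|$ that occur in tight sets, over all $\omega$, and let $\Sigma=\{\sigma_A:|A|\in\mathcal A\}$. This is a union of $|\mathcal A|$ cosets of $\Gamma$. Shifting an angle by an element of $\Gamma$ only permutes its dial. Hence every $\omega\in\Sigma\times\Gamma^{2d}$ has a tight set.

Every $i\in I$ occurs in some tight set: take the first $i$ fixed nodes, a minimizing $b$ in $f(i)$, and a configuration attaining $Q(b)$.

Now fix $a=|A|$. This fixes the multiset of values on dial $0$. The threshold $\phi'(k)$ lies between its $a$-th and $(a+1)$-th largest values, which differ by at most $(1+2\delta)2\pi/m<7/m$. Since $\phi''\le-2/n$, at most $3.5n/m+1\le3.6n/m$ values of $k$ are possible. The threshold determines the number of nodes of $S$ on every other dial, so $a$ and $k$ determine $i$. Since $|I|\ge0.09n$, we obtain $|\mathcal A|\ge m/40$.

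Together with Step 3 and Section A, this proves (i). The cost bound follows from $\|z\|^2\le\frac{25}{16}n$.

**Step 5: perturbing the anchors.** The maximum of $(z+x)(S)-\phi(|S|)$ over all subsets is at least $0$, and the tight sets of $z$ have value $0$. Let $S$ be a maximizer with $0<k=|S|<n$. If $S$ omits an anchor, then (2) gives $\phi'(k)>\frac34$, so $k<n/5$. But then $\phi(k)>2k>(z+x)(S)$, a contradiction. So $S$ contains every anchor and $x(S)=0$. Hence $z+x$ and $z$ have the same tight sets, which proves (ii). ∎

### E. Proofs of the lower bounds

**Lower bound in Theorem 1 (a).** Let $m$ be the largest odd integer with $6dp^2m\le n-1$. If $m<5$, the claim is trivial for small $c$. Otherwise $m=\Omega(n/L^3)$, and Lemma 6 applies.

Take $Z$ and $\Sigma$ from Lemma 6. Apply Lemma 5, and then Lemma 4 with $T=\{t(\omega)\}$, obtaining $M$, $\Delta$ and $y$. Let $\mathcal Z=\operatorname{range}Z$. Let $F:\mathbb R^N\to\mathcal Z$ be the map that applies $\Delta$, selects the designated coordinates, and multiplies by $Z$. As $\varepsilon\to0$,
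$$y(t(\omega))\to e_1,\qquad Fy(t(\omega))\to\rho(\omega)z(\omega).$$

The information about $\omega$ is held in very small entries of $y$, so we amplify it. On $\mathbb R^N\otimes\mathcal Z$, consider the pencil
$$\widetilde M(t)=M(t)\otimes I-\xi\,qq^T,\qquad q=\sum_ie_i\otimes Fe_i.$$
At $\xi=0$, its lowest eigenspace is $y\otimes\mathcal Z$. The projection of $q$ onto this space is $\|y\|^{-2}\,y\otimes Fy\ne0$. So the compression of $-qq^T$ to this space has a simple smallest eigenvalue, with eigenvector $y\otimes Fy$. By first-order perturbation theory, $\widetilde M(t)$ has a ground state for small $\xi>0$, and its direction tends to that of $y\otimes Fy$ as $\xi\to0$. Taking $\varepsilon$ and then $\xi$ small, the ground state at every $t(\omega)$ is as close in direction to $e_1\otimes z(\omega)$ as we wish.

Since $Np\le n-1$, the map $e_1\otimes z\mapsto z$ extends to an isometry $\Phi:\mathbb R^N\otimes\mathcal Z\to\mathbf 1^\perp$. Lemma 2 now gives a multilayer graph with an admissible weight for each $\omega$, at which the Fiedler vector is arbitrarily close to $z(\omega)/\|z(\omega)\|$.

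There are finitely many bisections, so for a close enough approximation every output at this weight is optimal for $z(\omega)$. By Lemma 6 (i), these $|\Sigma|m^{2d}\ge m^{2L}/40$ weights have pairwise disjoint sets of outputs. ∎

**Lower bound in Theorem 1 (b).** Build the preceding layers $\mathbf L'^{(\ell)}$ on $n-K+2$ nodes. By Lemma 6 (i), we may assume that each unit Fiedler vector $y$ used has optimal cost below $\frac12$. Add $K-2$ nodes and take the layers
$$nI-\mathbf 1\mathbf 1^T+\beta(\mathbf L'^{(\ell)}\oplus0),\qquad\beta>0.$$
The same weights are admissible for $K$ clusters. The range of $[\mathbf 1,\mathbf Y]$ has an orthonormal basis consisting of $y$, the normalized indicator of the old nodes, and the coordinate vectors of the new nodes. The K-means cost is the sum of the costs of these vectors.

A new node that is not a singleton cluster contributes at least $\frac12$. So every output consists of the $K-2$ singletons and an optimal bisection of $y$. ∎

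**Proof of Theorem 1 (c).** The sets of outputs above are disjoint, so tie-breaking is irrelevant. Taking $\beta$ small makes all edge weights close to $1$.

For equal strengths, start from the construction on $n/2$ nodes, and replace each node $i$ by two twins. In layer $\ell$, join each twin of $i$ to each twin of $j\neq i$ with weight $W_{ij}^{(\ell)}$. Join the two twins of $i$ with weight $R-2s_i^{(\ell)}$, where $s_i^{(\ell)}$ is the old strength. Every strength is now $R$.

On vectors that agree on twins, the new Laplacian acts as twice the old one. On their orthogonal complement, its eigenvalues tend to infinity with $R$. So for large $R$, the Fiedler vector is the old one with each entry repeated. By (2), its optimal bisections do not separate twins, and so they correspond to the old ones. ∎

**Lower bound in Theorem 2.** Let $r=\min\{K,L\}-1$, and split the $d$ variables into groups of sizes $d_1,\dots,d_r\ge1$.

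For group $i$, apply Lemma 5 with $d_i$ variables and $\Sigma=\Gamma$. For each of its $2d_i+1$ angles $\kappa$ and each $\alpha\in\Gamma$, append a linear combination of designated coordinates that approximates $\rho\cos(\alpha-\kappa)$. These cosines are nonzero because $m$ is odd, and their signs determine $\kappa$. The first coordinate of the program is $1$, which fixes the overall sign.

For small $\varepsilon$, Lemma 4 gives a pencil $M_i$ of size $O(m)$ whose ground states show $m^{2d_i+1}$ different patterns on these coordinates. At the points used, only the smallest eigenvalue of $M_i$ is below $\frac32$.

Take the direct sum of $M_1,\dots,M_r$ and $K-1-r$ scalar blocks equal to $1$, on the product of the point sets. Shift each block by a small generic multiple of the identity. The $K-1$ smallest eigenvalues are then simple, and there is one in each block. Apply Lemma 2 with $\Phi y=(y,-y,0)/\sqrt2$ and $m=\Theta(n)$. A small generic change of the edge weights removes all zero entries of $\mathbf Y$ at the finitely many weights used, and preserves the nonzero signs.

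A sign pattern, together with the order of the blocks among its columns, determines all the angles. So there are at least $m^{2d+r}/(K-1)!$ patterns, and $2d+r=2L+\min\{K,L\}-3$. ∎

**Proof of Theorem 3 (b).** Here $n$ is large, and implied constants depend only on $L$. For $|s|<1$ and $\tau=2s/(1-s^2)$, the matrix
$$-\begin{pmatrix}1&\tau\\ \tau&-1\end{pmatrix}$$
has ground state $(1,s)$ and eigengap at least $2$. Let $M$ be the Kronecker sum of four such matrices for each of the $d$ variables. It has size $N=16^d$, eigengap at least $2$, and ground state $y(s)=\bigotimes_j(1,s_j)^{\otimes4}$. Every monomial of degree at most $4$ in each $s_j$ is an entry of $y(s)$.

Take $Z$ and $\Sigma$ from Lemma 6 with $m=\Theta(n)$. Set all labels in the proof of Lemma 5 to zero, and let the offsets be $\varepsilon s_j$ with $|s_j|\le\varepsilon$. Then
$$\rho(\omega)z(\omega)=Fy(s),$$
where the columns of $F$ lie in $\operatorname{range}Z$, and $F=z(0)e_1^T+O(\varepsilon)$ entrywise. Here $z(0)=Zh(0)$ has norm $\Theta(\sqrt n)$.

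Let $U$ be an $n\times N$ matrix with orthonormal zero-sum columns, supported on the anchors, with entries $O(n^{-1/2})$. Normalized $\pm1$ vectors on disjoint blocks will do. Then $U^TF=0$, so
$$\Phi=\frac{F+U(\|F\|^2I-F^TF)^{1/2}}{\|F\|}$$
is an isometry into $\mathbf 1^\perp$ with entries $O(n^{-1/2})$. The vector $\Phi y(s)$ is proportional to $z(\omega)+x$, where $x\in\operatorname{range}U$ and
$$\|x\|^2\le\|F\|^2\|y\|^2-\|Fy\|^2=O(\varepsilon n).$$
Thus $\|x\|_\infty=O(\sqrt\varepsilon)$, which is at most $\frac14$ for a small constant $\varepsilon$. By Lemma 6, different $\omega\in\Sigma\times\Gamma^{2d}$ give disjoint sets of optimal bisections.

The allowed offsets correspond to a fixed interval of angles about $0$. It contains $\Omega(m^2)$ elements of $\Sigma$ and $\Omega(m)$ elements of $\Gamma$. So we obtain $\Omega(m^2\cdot m^{d-1})=\Omega(n^L)$ bisections.

Finally, apply Lemma 2, with the simplex and $\mu$ depending only on $L$. The entries of $H(t^\ell)$ are $O(1/n)$, so in (4) we can take $\beta=c'n$, for a constant $c'>0$, and keep all edge weights in $(0,2)$. Then $\|\mathbf L^{(\ell)}\|\le2n$ and $\lambda_3-\lambda_2\ge2c'n$ at every weight used. This proves the claim for all $\gamma\le c'$. ∎
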